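# A short proof of the consistency of empirical discrimination surfaces on compact domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Martos and de Carvalho for empirical discrimination surfaces is revisited here by an elementary argument. We round each trajectory to a polynomial with rational coefficients, which reduces uniform convergence to the strong law for relative frequencies. For continuous fields on a compact domain, with no ties at any fixed point, the empirical surface is strongly uniformly consistent. The estimated interval of maximal discrimination is then strongly consistent whenever the true interval is unique. Compactness is asserted and used in the original article, although the triangle displayed there is not closed. An example shows that on that triangle both conclusions can fail.

**KEYWORDS**
area under the curve, Mann-Whitney statistic, random field, strong law of large numbers, uniform consistency

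## 1 | INTRODUCTION

Locating the region over which two groups of curves differ most is a recurring problem in medical statistics. Motivated by brain asymmetry in schizophrenia, Martos and de Carvalho [1] attach a score to each interval and compare the groups, interval by interval, with the Mann-Whitney statistic [2]. A related problem is studied by Bayesian methods in [3]. The main theoretical result of [1], its Theorem 2, states that the resulting surface is strongly uniformly consistent and that the selected interval is weakly consistent. The proof has five stages: a Glivenko-Cantelli theorem in three variables, a uniform law for empirical quantiles, a lemma on composing quantiles with distribution functions, an integral representation through the ordinal dominance curve, and a theorem on extremum estimators [4].

Two general theories also apply to problems of this kind. The first, going back to Wald [5] and Jennrich [6], covers the parameter space by small neighborhoods and brackets the statistic on each of them. Here it requires a strong law for two-sample $U$-statistics; see [7] for bracketing in the context of $U$-processes. The second combines Varadarajan's theorem on empirical measures [8] with the theory of uniformity in weak convergence of Ranga Rao [9] and Billingsley and Topsøe [10].

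In this article, we give a proof that needs none of these results. We round the trajectories so that they take countably many values. For discrete data, convergence is automatically uniform over all events, and the proportion of sample pairs of a given type is a product of two ordinary relative frequencies. Thus neither the uniformity nor the dependence between pairs calls for a separate argument. The only tools are the Weierstrass approximation theorem, the strong law for Bernoulli trials, and dominated convergence. The devices themselves are classical: cutting a separable space into small cells comes from the weak convergence literature, with [10] the closest in spirit, and the passage from single cells to all events is Scheffé's argument [11].

One point about the statement must be made at the outset. The index set in [1] is declared compact in Section 3.2 of that article and is treated as compact in its proofs, but it is displayed with a strict inequality that makes it noncompact. We prove the theorem on every compact domain, including the closure of the displayed set, under weaker assumptions and with a stronger conclusion. On the displayed set itself the theorem is false, as Example 1 shows.

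Section 2 contains the definitions and the main result. Section 3 deals with the noncompact triangle, and Section 4 closes with some remarks. The main proof is in Appendix A.1, and the remaining proofs are in Appendices A.2 to A.4.

## 2 | DISCRIMINATION SURFACES

### 2.1 | Surfaces and intervals of maximal discrimination

An interval $[a,b]$ is identified with the point $\boldsymbol t=(a,b)$. Write

$$
T=\{(a,b):0\leqslant a<b\leqslant 1\},\qquad K_\eta=\{(a,b)\in[0,1]^2:b-a\geqslant\eta\},\quad \eta<1 .
$$

The set $T$ is the one displayed in [1]. Each $K_\eta$ is compact, and $K_0$ is the closure of $T$.

Let $Y_D$ and $Y_{\bar D}$ be independent random fields on a domain $K\subset\mathbb R^2$, giving the scores of a diseased and a nondiseased participant. For samples of sizes $n_D$ and $n_{\bar D}$, with $n=n_D+n_{\bar D}$, the *discrimination surface* and its empirical version are

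$$
\Lambda(\boldsymbol t)=P\{Y_D(\boldsymbol t)>Y_{\bar D}(\boldsymbol t)\},\qquad
\hat\Lambda(\boldsymbol t)=\frac1{n_Dn_{\bar D}}\sum_{i=1}^{n_D}\sum_{j=1}^{n_{\bar D}}I\{Y_{Di}(\boldsymbol t)>Y_{\bar Dj}(\boldsymbol t)\}.
$$

Let $\boldsymbol t^+$ maximize $\Lambda$ and let $\boldsymbol t^-$ minimize it. The *interval of maximal discrimination* is given by $\boldsymbol t^*=\boldsymbol t^+$ if $\Lambda(\boldsymbol t^+)>1-\Lambda(\boldsymbol t^-)$, and by $\boldsymbol t^*=\boldsymbol t^-$ otherwise. The same rule applied to $\hat\Lambda$, which takes finitely many values, yields $\hat{\boldsymbol t}^*$; any measurable choice among maximizers or minimizers is allowed. Thus $\boldsymbol t^*$ maximizes $|\Lambda-1/2|$ and $\hat{\boldsymbol t}^*$ maximizes $|\hat\Lambda-1/2|$.

### 2.2 | Consistency

The conditions of [1], stated on the domain $K$, are as follows.

(A1) Both fields have differentiable trajectories with values in $S=[0,M]$, nonincreasing in $a$ and nondecreasing in $b$.

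(A2) The functions $F_{D\boldsymbol t}(y)=P\{Y_D(\boldsymbol t)\leqslant y\}$ and $F_{\bar D\boldsymbol t}(y)=P\{Y_{\bar D}(\boldsymbol t)\leqslant y\}$ are continuous at every $(y,\boldsymbol t)\in S\times K$ and strictly increasing in $y\in S$.

(A3) The samples are drawn from two independent sequences of independent copies of $Y_D$ and $Y_{\bar D}$.

(A4) Both $n_D/n$ and $n_{\bar D}/n$ have limits in $(0,1)$.

For identification, [1] also requires $\boldsymbol t^*$ to be the unique maximizer of $\Lambda$. We need only the following conditions.

(B1) The domain $K$ is compact, and both fields have continuous trajectories.

(B2) For each $\boldsymbol t\in K$, $P\{Y_D(\boldsymbol t)=Y_{\bar D}(\boldsymbol t)\}=0$.

(B3) Each sample is drawn from a sequence of independent copies of its field, and $n_D,n_{\bar D}\to\infty$ as $n\to\infty$.

**Theorem 1.** *Under B1 to B3, as $n\to\infty$:*

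1. $\sup_{\boldsymbol t\in K}|\hat\Lambda(\boldsymbol t)-\Lambda(\boldsymbol t)|\to0$ *a.s.;*
2. *if $\boldsymbol t^*$ is the unique maximizer of $|\Lambda-1/2|$, then $\hat{\boldsymbol t}^*\to\boldsymbol t^*$ a.s.*

Theorem 2 of [1] is a special case, with its convergence in probability strengthened to almost sure convergence.

**Corollary 1.** *Let $K$ be compact and let A1 to A4 hold on $K$. Then $\sup_{\boldsymbol t\in K}|\hat\Lambda(\boldsymbol t)-\Lambda(\boldsymbol t)|\to0$ a.s. If $\boldsymbol t^*$ is the unique maximizer of $\Lambda$, then also $\hat{\boldsymbol t}^*\to\boldsymbol t^*$ a.s. For $K=K_\eta$, this remains true if A2 is read as requiring continuity only of the restrictions to $S\times K$, which permits an atom at zero.*

Theorem 1 does not use boundedness, differentiability, either monotonicity condition, or balance between the sample sizes. It also covers the case $\boldsymbol t^*=\boldsymbol t^-$, which is the target in the data analysis of [1].

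## 3 | SHORT INTERVALS

Suppose A1 to A4 hold only on $T$. Corollary 1 then applies on each $K_\eta$ with $\eta>0$, so $\hat\Lambda$ converges uniformly on compact subsets of $T$ with probability one. Convergence need not be uniform on all of $T$.

**Example 1.** (Inconsistency on the noncompact triangle)
Let $N$ be standard normal, with distribution function $\Phi$. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent symmetric signs, independent of $N$. For $s\geqslant1$, set

$$
\xi(s)=\varepsilon_{\lfloor s\rfloor}\sin^2(\pi s),\qquad X(s)=N+s\,\xi(s)-3s^2 .
$$

Take independent copies $X_D$ and $X_{\bar D}$ of $X$ and, with $h=b-a$, define

$$
Y_D(\boldsymbol t)=\Phi\{X_D(1/h)+h\},\qquad Y_{\bar D}(\boldsymbol t)=\Phi\{X_{\bar D}(1/h)\},\qquad \boldsymbol t\in T .
$$

These fields satisfy A1 and A2 on $T$, and $\boldsymbol t^*=(0,1)$ is the unique maximizer of $\Lambda$. Yet, under A3 and A4, with probability one $\sup_{\boldsymbol t\in T}|\hat\Lambda(\boldsymbol t)-\Lambda(\boldsymbol t)|>1/2$ for all sample sizes, and $\hat{\boldsymbol t}^*$ does not converge to $\boldsymbol t^*$.

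The asymmetry scores that motivate [1] have the form

$$
Y_D(\boldsymbol t)=\int_a^bW_D(x)\,\mathrm dx,\qquad Y_{\bar D}(\boldsymbol t)=\int_a^bW_{\bar D}(x)\,\mathrm dx, \tag{1}
$$

where $W_D$ and $W_{\bar D}$ are squared differences between left and right brain curves. They vanish when $a=b$, and so they violate A2 on $K_0$. Theorem 1 nevertheless covers them on all of $T$, provided the integrands have no ties.

**Corollary 2.** *Let the scores be given by (1), where $W_D$ and $W_{\bar D}$ are independent and have continuous trajectories on $[0,1]$. Suppose B2 holds on $T$, B3 holds, and $P\{W_D(x)=W_{\bar D}(x)\}=0$ for every $x\in[0,1]$. Then $\sup_{\boldsymbol t\in T}|\hat\Lambda(\boldsymbol t)-\Lambda(\boldsymbol t)|\to0$ a.s. If, in addition, $\boldsymbol t^*$ is the unique maximizer of $|\Lambda-1/2|$ on $T$ and*

$$
|\Lambda(\boldsymbol t^*)-1/2|>|P\{W_D(x)>W_{\bar D}(x)\}-1/2|\quad\text{for every }x\in[0,1], \tag{2}
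$$

*then the estimator $\hat{\boldsymbol t}^*$ computed over $T$ converges to $\boldsymbol t^*$ a.s.*

## 4 | DISCUSSION

On a compact domain, the consistency of empirical discrimination surfaces rests on a single inequality, (4) below. It bounds the uniform error by a sampling term that does not involve $\boldsymbol t$, plus the largest probability of a near tie. In practice, Example 1 suggests imposing a minimum length on the intervals searched, unless conditions such as those of Corollary 2 are credible.

The geometry of the domain enters only through compactness and the existence of a countable dense set of continuous functions. The proof of Theorem 1 therefore carries over to any compact metric space, such as a compact family of regions on a brain surface. A limitation is that we establish neither a rate of convergence nor a limiting distribution, which would call for further assumptions.

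## APPENDIX A

Throughout, $Z=Y_D-Y_{\bar D}$, and $\hat P$ denotes the proportion among the $n_Dn_{\bar D}$ pairs $(Y_{Di},Y_{\bar Dj})$. Thus $\Lambda(\boldsymbol t)=P\{Z(\boldsymbol t)>0\}$ and $\hat\Lambda(\boldsymbol t)=\hat P\{Z(\boldsymbol t)>0\}$.

### A.1 | Proof of Theorem 1

*Part 1.* Fix $\delta>0$ and list the polynomials in $(a,b)$ with rational coefficients as $q_1,q_2,\ldots$. Round each trajectory to the first $q_k$ that is uniformly within $\delta/2$ of it on $K$. One exists by the Weierstrass theorem, and the choice is measurable because the uniform distance is a supremum over a countable dense set. The difference $\tilde Z$ of the two rounded fields satisfies $|\tilde Z-Z|\leqslant\delta$.

Let $\pi_{kl}$ be the probability that $(Y_D,Y_{\bar D})$ is rounded to $(q_k,q_l)$, and let $\hat\pi_{kl}$ be the proportion of sample pairs so rounded. Then $\pi_{kl}$ is a product of two probabilities and $\hat\pi_{kl}$ is the product of the corresponding relative frequencies. By the strong law, $\hat\pi_{kl}\to\pi_{kl}$ for all $k,l$, a.s. Hence

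$$
R_n=\sum_{k,l}\max(\pi_{kl}-\hat\pi_{kl},\,0)\to0\quad\text{a.s.},
$$

by dominated convergence, the terms being at most $\pi_{kl}$. Every event $E$ determined by the rounded pair satisfies $P(E)-\hat P(E)\leqslant R_n$. So does its complement, whence $|\hat P(E)-P(E)|\leqslant R_n$. Taking $E=\{\tilde Z(\boldsymbol t)>\pm\delta\}$ gives, for all $\boldsymbol t$ at once,

$$
P\{Z(\boldsymbol t)>2\delta\}-R_n\leqslant\hat P\{\tilde Z(\boldsymbol t)>\delta\}\leqslant\hat\Lambda(\boldsymbol t)\leqslant\hat P\{\tilde Z(\boldsymbol t)>-\delta\}\leqslant P\{Z(\boldsymbol t)>-2\delta\}+R_n. \tag{3}
$$

Since $\Lambda(\boldsymbol t)$ lies between $P\{Z(\boldsymbol t)>2\delta\}$ and $P\{Z(\boldsymbol t)>-2\delta\}$,

$$
\Delta_n\equiv\sup_{\boldsymbol t\in K}|\hat\Lambda(\boldsymbol t)-\Lambda(\boldsymbol t)|\leqslant R_n+\sup_{\boldsymbol t\in K}P\{|Z(\boldsymbol t)|\leqslant2\delta\}. \tag{4}
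$$

The last term tends to zero with $\delta$. Otherwise, compactness would give $\delta_m\to0$ and $\boldsymbol t_m\to\boldsymbol t\in K$ with $P\{|Z(\boldsymbol t_m)|\leqslant2\delta_m\}$ bounded away from zero. This contradicts dominated convergence, because $Z(\boldsymbol t_m)\to Z(\boldsymbol t)\neq0$ a.s. Letting $n\to\infty$ in (4), and then $\delta\to0$ along a sequence, yields $\Delta_n\to0$ a.s.

*Part 2.* If $\boldsymbol t_m\to\boldsymbol t$, then again $Z(\boldsymbol t_m)\to Z(\boldsymbol t)\neq0$ a.s., so $\Lambda(\boldsymbol t_m)\to\Lambda(\boldsymbol t)$. Thus $\Lambda$ is continuous. From $|\hat\Lambda(\hat{\boldsymbol t}^*)-1/2|\geqslant|\hat\Lambda(\boldsymbol t^*)-1/2|$ we obtain

$$
|\Lambda(\hat{\boldsymbol t}^*)-1/2|\geqslant|\Lambda(\boldsymbol t^*)-1/2|-2\Delta_n. \tag{5}
$$

Hence, a.s., every limit point of $\hat{\boldsymbol t}^*$ maximizes $|\Lambda-1/2|$ and so equals $\boldsymbol t^*$. As $K$ is compact, $\hat{\boldsymbol t}^*\to\boldsymbol t^*$ a.s. □

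### A.2 | Proof of Corollary 1

Compactness and A1 give B1, while A3 and A4 give B3. By A2, $Y_D(\boldsymbol t)$ has no atoms, and B2 follows by independence.

Suppose $\boldsymbol t^*$ is the unique maximizer of $\Lambda$. Unless $K$ is a single point, $\boldsymbol t^*$ cannot also minimize $\Lambda$, so the selection rule must have chosen $\boldsymbol t^+$. This means that $\Lambda(\boldsymbol t^*)>1-\Lambda(\boldsymbol t)$ for all $\boldsymbol t$. Therefore $\boldsymbol t^*$ is the unique maximizer of $\max(\Lambda,1-\Lambda)=1/2+|\Lambda-1/2|$, and Theorem 1 applies.

It remains to treat the weaker reading of A2, with $K=K_\eta$. Fix $\boldsymbol t=(a,b)$ and, for $r>0$, let $\boldsymbol t_r=(\max\{a-r,0\},\min\{b+r,1\})\in K$. By monotonicity, $Y_D(\boldsymbol t_r)=0$ forces $Y_D$ to vanish on a neighborhood of $\boldsymbol t$ in $K$. Moreover, $F_{D\boldsymbol t_r}(0)\to F_{D\boldsymbol t}(0)$ as $r\to0$. So, a.s., either $Y_D(\boldsymbol t)>0$ or $Y_D$ vanishes near $\boldsymbol t$. Replace each diseased trajectory by the continuous function

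$$
Y_D^\circ(\boldsymbol t)=Y_D(\boldsymbol t)-\min\big[1,\operatorname{dist}(\boldsymbol t,\{\boldsymbol u\in K:Y_D(\boldsymbol u)>0\})\big].
$$

It equals $Y_D$ where $Y_D>0$ and is nonpositive elsewhere. Since $Y_{\bar D}\geqslant0$, neither $\Lambda$ nor $\hat\Lambda$ changes. Now $Y_D^\circ(\boldsymbol t)\neq0$ a.s. by the dichotomy just shown, and $Y_D^\circ(\boldsymbol t)$ has no positive atom by A2. Hence B2 holds for $(Y_D^\circ,Y_{\bar D})$, and Theorem 1 applies. □

### A.3 | Verification of Example 1

Write $s=1/h$. The function $\xi$ is continuously differentiable, with $|\xi|\leqslant1$ and $|\xi'|\leqslant\pi$, so $X'(s)\leqslant1+\pi s-6s<0$. Both scores are therefore differentiable increasing functions of $h$, and A1 holds with $M=1$. The function $F_{\bar D\boldsymbol t}(y)$ is the average of the two terms

$$
\Phi\{\Phi^{-1}(y)+3s^2\pm s\sin^2(\pi s)\},
$$

and $F_{D\boldsymbol t}(y)$ is obtained by subtracting $h$ inside the braces. This gives A2.

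The variable $V=X_{\bar D}(s)-X_D(s)$ is the sum of a $\mathrm N(0,2)$ variable and an independent symmetric variable that vanishes when $s=1$. Thus $\Lambda(\boldsymbol t)=P(V<h)=1/2+P(|V|<h)/2$. Among intervals of a given length, a centered normal law gives most mass to the centered one, and so

$$
1/2<\Lambda(\boldsymbol t)\leqslant\Phi(h/\sqrt2), \tag{6}
$$

with equality on the right when $h=1$. Hence $\boldsymbol t^*=(0,1)$ is the unique maximizer of $\Lambda$.

Fix the sample sizes. For each $k$, consider the event that $\varepsilon_k=-1$ for all diseased participants and $\varepsilon_k=1$ for all controls. These events are independent and have probability $2^{-n}$, so infinitely many occur a.s. On the $k$th event, at $s=k+1/2$,

$$
X_{Di}(s)+h-X_{\bar Dj}(s)=N_{Di}-N_{\bar Dj}+h-2s,
$$

which is negative for all $i,j$ once $k$ is large. Therefore $\hat\Lambda$ vanishes somewhere on $T$, and (6) shows that the uniform error exceeds $1/2$.

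It also follows that $\hat\Lambda(\hat{\boldsymbol t}^*)\in\{0,1\}$. By Corollary 1 and (6), a.s. we eventually have $0<\hat\Lambda<1$ throughout $K_{1/2}$. Thus $\hat{\boldsymbol t}^*$ eventually lies outside $K_{1/2}$, which is a neighborhood of $\boldsymbol t^*$ in $T$. □

### A.4 | Proof of Corollary 2

Dividing all scores by $b-a$ changes neither $\Lambda$ nor $\hat\Lambda$ on $T$. The rescaled diseased score is

$$
\int_0^1W_D\{a+u(b-a)\}\,\mathrm du,
$$

which extends continuously to $K_0$, with value $W_D(x)$ at $(x,x)$. The same holds for the controls. The extended fields satisfy B1 to B3 on $K_0$, so the first claim follows from Theorem 1.

By (2), $\boldsymbol t^*$ is the unique maximizer of $|\Lambda-1/2|$ on $K_0$. Since $\boldsymbol t^*\in T$, inequality (5) holds for the estimator computed over $T$, and the last two sentences of Appendix A.1 give the second claim. □
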